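# One Cover for All Reductions: A Direct Proof of the Generic Local-Ratio Theorem for Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct proof of Bar-Yehuda's theorem that the generic covering algorithm, run with tight minimal-$r$-effective weight reductions, is an $r$-approximation.

The idea is that the final cover is minimal with respect to all the reductions at once, so the whole bill can be settled at the end, with one equality and two inequalities. The proof needs no induction on the approximation guarantee, no Local-Ratio theorem and no linear program. It also shows that, for such reductions, redundant elements may be removed in any order.

One extra step handles a weaker notion of effectiveness, provided that the original removal order is kept. This gives self-contained proofs of the known 2-approximations for Feedback Vertex Set and Generalized Steiner Forest.

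**Keywords:** Approximation Algorithm, Local Ratio, Covering Problems, Vertex Cover, Feedback Vertex Set, Generalized Steiner Forest.

## 1 Introduction

A local-ratio algorithm lowers weights until the elements of weight zero form a cover, and then discards the elements it does not need. The method is due to Bar-Yehuda and Even [7]. Bafna, Berman and Fujito [2] added the idea of charging only minimal covers. Bar-Yehuda [4] turned these ideas into one generic algorithm for monotone covering problems. His main result [4, Theorem 14] says that this algorithm is an $r$-approximation when every reduction is tight and minimal-$r$-effective.

We prove that theorem, in full generality, directly from the definitions. The only solutions whose weights enter the proof are the final output and one optimum cover.

### 1.1 Earlier Proofs Overview

The earlier arguments known to us are of two kinds.

The first kind is inductive. In [4], a Decomposition Observation relates the optima of three weight functions. It yields an Extended Local-Ratio theorem, which is then applied at every level of the recursion. Later treatments [3, 5, 9] streamline the Local-Ratio theorem but keep this plan: every intermediate solution is shown to approximate an intermediate optimum.

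The second kind sums over all rounds. Examples are the analysis of Becker and Geiger [10], layering [19], and the primal-dual method [14, 15]; see [11] for a general primal-dual framework and [17, Section 2] for a recent use. When redundant elements are removed, these arguments form a residual instance for each round. They then use the reverse order of removal to show that the output induces a minimal solution of that instance.

Our proof borrows the summation from the second kind. Comparing every round with one fixed solution is also a known device; see, e.g., [8, 16, 19]. What we add is the observation that, under the hypothesis of [4], the final cover itself can be used in every round. The induction and intermediate optima of the first kind then disappear, and so do the residual instances and the ordering argument of the second. We have not found this observation, or Corollary 2, in earlier work.

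The known proofs are already short, so the saving is modest, and we claim no new technique or approximation ratio. For the weaker hypothesis of Section 3 we do use the removal order, and there our argument is essentially the primal-dual one without the linear program.

### 1.2 Definitions

We use the setting of [4]. A *covering problem* $(X,f,\omega)$ consists of a finite set $X$, a monotone function $f:2^X\to\{0,1\}$ with $f(X)=1$, and nonnegative weights $\omega$ on $X$. The *covers* are the sets $C$ with $f(C)=1$. Thus a subset of a non-cover is a non-cover.

For a function $g$ on $X$, write $g(C)=\sum_{x\in C}g(x)$ and $Z(g)=\{x:g(x)=0\}$. Let $\mathrm{OPT}(g)$ be the least $g$-weight of a cover. Throughout, $r\ge1$, and $C^*$ is a fixed optimum cover for the input weights. A cover $C$ is an *$r$-approximation* if $\omega(C)\le r\cdot\omega(C^*)$.

A *reduction* of $\omega$ is a function $\delta$ with $0\le\delta\le\omega$. It is *tight* if $\delta(x)=\omega(x)>0$ for some $x$. A cover $C$ is *minimal w.r.t. $\delta$* if $C\setminus\{x\}$ is a non-cover for every $x\in C$ with $\delta(x)>0$. A reduction is *minimal-$r$-effective*¹ if

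$$\delta(C)\le r\cdot\delta(D)\quad\text{for every cover } C \text{ minimal w.r.t. } \delta \text{ and every cover } D. \tag{1}$$

To *test* an element $x$ of a cover $C$ means to delete $x$ if $C\setminus\{x\}$ is a cover, and to keep it otherwise.

> ¹ Equivalently, $\delta(C)\le r\cdot\mathrm{OPT}(\delta)$, which is the condition used in the proofs of [4]. The definition displayed there has $\mathrm{OPT}(\omega)$, evidently a misprint. Indeed, take unit weights on $\{a,b,c\}$, with minimal covers $\{a,b\}$ and $\{c\}$. For $r=1$, the misprinted condition would allow zeroing $a$ and then $b$, for a cost of twice the optimum.

### 1.3 Overview

Section 2 contains the entire proof of the main theorem. The remaining sections show that the same summation serves for the principal applications. Section 3 weakens the hypothesis. Sections 4 and 5 treat Vertex Cover in hypergraphs and randomized reductions. Sections 6 and 7 treat Feedback Vertex Set and Generalized Steiner Forest, and prove the two combinatorial bounds that [4] quotes from elsewhere.

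## 2 Pay Only for the Final Cover

Suppose that an element survives a test. Later deletions only shrink the cover, so the element remains indispensable to the end. We can therefore postpone all accounting until the algorithm stops.

Here is the generic algorithm of [4], in our notation.

> **Algorithm Cover** $(X,f,\omega)$
>
> If $Z(\omega)$ is a cover, output it and stop
>
> Pick a tight minimal-$r$-effective reduction $\delta$ of $\omega$
>
> $C\leftarrow\text{Cover}(X,f,\omega-\delta)$
>
> Test, one at a time, the elements $x\in C$ with $\delta(x)>0$
>
> Output $C$

**Theorem 1** ([4, Theorem 14])**:** *For every covering problem and every choice of tight minimal-$r$-effective reductions, Algorithm Cover stops and outputs an $r$-approximation.*

**Proof:** Each reduction creates a new zero weight, so the run picks finitely many reductions $\delta_1,\dots,\delta_k$, with $k\le|X|$ and $\sum_i\delta_i\le\omega$. The output $C$ is obtained by tests from the cover $Z(\omega-\sum_i\delta_i)$, so it is a cover on which $\omega=\sum_i\delta_i$.

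If $x\in C$ and $\delta_i(x)>0$, then $x$ survived a test, so $C\setminus\{x\}$ is a subset of a non-cover. Thus $C$ is minimal w.r.t. every $\delta_i$, and

$$
\begin{aligned}
\omega(C)&=\textstyle\sum_i\delta_i(C) &&[\,\omega=\textstyle\sum_i\delta_i\text{ on }C\,]\\
&\le r\cdot\textstyle\sum_i\delta_i(C^*) &&[\text{by (1)}]\\
&\le r\cdot\omega(C^*) &&[\,\textstyle\sum_i\delta_i\le\omega\,].
\end{aligned}
$$

□

The proof never asks when an element was tested. The recursion can therefore be dropped from the algorithm as well, and the reductions need not be stored.

> **Algorithm FlatCover** $(X,f,\omega)$
>
> While $Z(\omega)$ is not a cover, subtract from $\omega$ a tight minimal-$r$-effective reduction
>
> $C\leftarrow Z(\omega)$
>
> Test all elements of $C$, in any order
>
> Output $C$

**Corollary 2:** *With tight minimal-$r$-effective reductions, Algorithm FlatCover is an $r$-approximation for every order of the tests.*

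**Proof:** The proof of Theorem 1 applies word for word. □

We did not need the Extended Local-Ratio theorem. For completeness, here is its usual proof, written with the single comparison cover $C^*$.

**Theorem 3** ([4, Theorem 9])**:** *Let $\delta$ be a minimal-$r$-effective reduction of $\omega$, and let $C'$ be an $r$-approximation for $\omega-\delta$. Testing all $x\in C'$ with $\delta(x)>0$ gives an $r$-approximation $C$ for $\omega$.*

**Proof:** As above, $C$ is a cover that is minimal w.r.t. $\delta$. Since $C\subseteq C'$,

$$\omega(C)\le\delta(C)+(\omega-\delta)(C')\le r\cdot\delta(C^*)+r\cdot(\omega-\delta)(C^*)=r\cdot\omega(C^*).\qquad\square$$

## 3 Pay Only for Covers That Contain the Zeros

For Feedback Vertex Set and Generalized Steiner Forest, the algorithms in [4] delete or shrink the elements of weight zero before choosing the next reduction. To keep the instance fixed, we weaken the hypothesis instead. This corresponds to the minimal augmentations of Goemans and Williamson [15].

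Call a reduction $\delta$ of $\omega$ *residual-$r$-effective* if (1) holds under the additional restriction $C\supseteq Z(\omega)$.

**Theorem 4:** *Algorithm Cover remains an $r$-approximation if each call picks a tight residual-$r$-effective reduction of its own weight function.*

**Proof:** Only the inequality $\delta_i(C)\le r\cdot\delta_i(C^*)$ in the proof of Theorem 1 needs a new justification. Let the $i$-th call have weights $\omega_i$ and output $C_i\supseteq C$. The tests of that call make $C_i$ minimal w.r.t. $\delta_i$.

An element of $Z(\omega_i)$ belongs to the last zero set. Every $\delta_j$ with $j\ge i$ vanishes on it, so none of the calls $j\ge i$ tests it. Hence $C_i\supseteq Z(\omega_i)$, and $\delta_i(C)\le\delta_i(C_i)\le r\cdot\delta_i(C^*)$. □

When we construct reductions below, $\omega$ denotes the current weights, and $Z(\omega)$ is not a cover. We find a nonzero function $g\ge0$ that vanishes on $Z(\omega)$ and take its *tight multiple* $\delta=\epsilon g$, where $\epsilon=\min\{\omega(x)/g(x):g(x)>0\}$. Condition (1) is invariant under positive scaling, so it suffices to check it for $g$.

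## 4 Vertex Cover in Hypergraphs

Let $G=(V,E)$ be a hypergraph whose edges are nonempty and have at most $\Delta_e$ vertices. A cover is a set of vertices meeting every edge. Choose a nonempty set $E'$ of edges disjoint from $Z(\omega)$, and let $g(v)$ count the edges of $E'$ that contain $v$.

**Theorem 5:** *The tight multiple of $g$ is minimal-$\Delta_e$-effective.*

**Proof:** For any two covers $C$ and $D$,

$$g(C)\le g(V)\le\Delta_e\cdot|E'|\le\Delta_e\cdot g(D). \tag{2}$$

□

A single edge gives the reduction of Bar-Yehuda and Even [6]. In a graph, the uncovered edges at a vertex of least weight per uncovered edge give the reduction of Clarkson [13].

## 5 Randomized $r$-Approximations

Since $C^*$ does not depend on the run, we may take expectations in the summation.

**Theorem 6:** *Suppose that random tight reductions are subtracted until the set $C$ of zero-weight elements is a cover. Suppose that each reduction $\delta$, conditioned on the preceding history, satisfies $\mathrm{Exp}[\delta(X)]\le r\cdot\mathrm{Exp}[\delta(C^*)]$. Then $\mathrm{Exp}[\omega(C)]\le r\cdot\omega(C^*)$ for the input weights $\omega$.*

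**Proof:** Pad the sequence of reductions with zero functions to length $|X|$. Then

$$\mathrm{Exp}[\omega(C)]\le\sum_i\mathrm{Exp}[\delta_i(X)]\le r\cdot\sum_i\mathrm{Exp}[\delta_i(C^*)]\le r\cdot\omega(C^*).\qquad\square$$

For example, take $g$ from Section 4. Choose one vertex $x$ of positive weight, with probability proportional to $g(x)/\omega(x)$, and reduce its weight to zero. The expected reduction is a multiple of $g$, so (2) gives the hypothesis with $r=\Delta_e$. If $E'$ is one edge, this is Pitt's algorithm [18]. If $E'$ consists of all uncovered edges, it is the Random-Greedy algorithm of [4].

**Remark:** The August 1998 version of [4] analyzes these two algorithms through the identity $\mathrm{Exp}[\mathrm{OPT}(\delta)]=\mathrm{Exp}[\delta(C^*)]$. For a graph with one edge and unit weights, its two sides are $0$ and $1/2$. Theorem 6 avoids this step.

## 6 The Feedback Vertex Set Problem

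In a simple graph $G=(V,E)$, a *feedback vertex set* (FVS) is a set of vertices whose deletion leaves a forest. Let $d$ be the degree function. The following bound underlies the algorithm of Becker and Geiger [10] and is quoted as Theorem 10 in [4]. Our proof condenses the counting argument of Chudak, Goemans, Hochbaum and Williamson [12] into one inequality per tree.

**Theorem 7:** *If all degrees are at least 2, $C$ is an inclusion-minimal FVS, and $D$ is any FVS, then $d(C)\le2\cdot d(D)$.*

**Proof:** By minimality, each $v\in C$ has two neighbors in a single tree of $G\setminus C$. Assign $v$ to one such tree. For a tree with vertex set $T$, let $T^+$ consist of $T$ and the vertices assigned to it. The sets $T^+$ partition $V$. We claim that

$$d(T)\ge2\,|T^+\setminus D|.$$

If $T^+=T$, this holds because all degrees are at least 2. Otherwise $T^+$ contains a cycle, and so it meets $D$. Counting the tree edges, and two edges from each assigned vertex, gives

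$$d(T)\ge2(|T|-1)+2\,|T^+\setminus T|=2(|T^+|-1)\ge2\,|T^+\setminus D|.$$

This proves the claim. Therefore

$$
\begin{aligned}
d(C)&=2|E|-d(V\setminus C)\\
&\le2\,(|E|-|V\setminus D|) &&[\text{the claim, summed over the trees}]\\
&\le2\cdot d(D) &&[\text{at most }|V\setminus D|\text{ edges avoid }D].
\end{aligned}
$$

□

Obtain $H$ from $G\setminus Z(\omega)$ by repeatedly deleting vertices of degree at most 1. This preserves all cycles of $G\setminus Z(\omega)$, so $H$ is nonempty. Let $g$ be the degree function of $H$, extended by zero to $V$.

**Corollary 8:** *The tight multiple of $g$ is residual-2-effective. With these reductions, Algorithm Cover is a 2-approximation for FVS.*

**Proof:** A set $C\supseteq Z(\omega)$ is an FVS of $G$ exactly when $C\cap V(H)$ is an FVS of $H$. If such a cover is minimal w.r.t. $g$, then $C\cap V(H)$ is an inclusion-minimal FVS of $H$. Also, every FVS $D$ of $G$ restricts to an FVS of $H$. Theorem 7 gives $g(C)\le2\cdot g(D)$, and Theorem 4 applies. □

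**Remark:** The weaker hypothesis is needed here. Take a wheel with a hub of weight zero and six rim vertices of positive weight, so that $H$ is the rim. The hub and one rim vertex form a cover of $g$-weight 2. Three alternate rim vertices form a minimal cover of $g$-weight 6.

## 7 The Generalized Steiner Forest Problem

We are given a graph $G=(V,E)$ with edge weights, and terminal sets $T_1,\dots,T_t\subseteq V$. A set $C\subseteq E$ is a cover if each terminal set lies within one component of $(V,C)$. We assume that $E$ is a cover. The ratio 2 is due to Agrawal, Klein and Ravi [1], and the degree count below is that of Goemans and Williamson [14].

Call a vertex set *active* if it contains some, but not all, vertices of some terminal set. Let $A_1,\dots,A_a$ be the active components of $(V,Z(\omega))$. Since $Z(\omega)$ is not a cover, $a\ge1$. Let $g(e)$ count the sets $A_j$ that contain exactly one endpoint of $e$.

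**Theorem 9:** *The tight multiple of $g$ is residual-2-effective. With these reductions, Algorithm Cover is a 2-approximation for Generalized Steiner Forest.*

**Proof:** Every cover $D$ has an edge leaving each $A_j$, so $g(D)\ge a$. In particular $g\ne0$, and clearly $g$ vanishes on $Z(\omega)$.

Let $C\supseteq Z(\omega)$ be a cover that is minimal w.r.t. $g$. In $(V,C)$, contract all edges with $g(e)=0$. The resulting nodes are the sets $A_j$ and some unions of inactive components. Such unions are inactive.

No remaining edge can be deleted from the cover. Hence the contracted graph is a forest. It has no inactive leaf either, since the only edge leaving an inactive set lies on no simple path between two vertices of the same terminal set.

Suppose that $b$ inactive nodes are not isolated. The degrees in the forest sum to at most $2(a+b)$, and the inactive nodes contribute at least $2b$. Since $g(C)$ is the sum of the degrees of the active nodes, $g(C)\le2a\le2\cdot g(D)$. Now apply Theorem 4. □
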